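# A Short Proof of the Single-Block Censorship Equilibrium, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in an on-chain auction can pay the block proposer to leave out rival bids. Fox, Pai and Resnick (2023) exhibit an equilibrium of this game in which the $n$ honest bidders seldom win. We give a short proof under their hypotheses: a single-block second-price auction with no reserve, a uniformly distributed value for the adversary, and honest values that satisfy their distributional assumption. The observation that the average tip cannot exceed the largest tip shows that, in this equilibrium, the honest bidders together win with probability at most $1/(n+1)$. No cutoff has to be computed or estimated.

Their stronger claim that this probability is $O(n^{-3/2})$ for uniform values is false. We show that it is asymptotic to $x^*/n$, where $x^*\approx0.222$ solves $x(3-\ln x)=1$. We also shorten their proof that, with no reserve and a common bribe offer, two or more concurrent proposers and conditional tips support an equilibrium without censorship.

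## 1. Introduction

An auction held on a blockchain can only compare the bids that reach a block. When one proposer controls that block, bidders protect their bids by attaching tips, and a rival can remove a bid by reimbursing its tip. Whether the auction works therefore depends on how much protection bidders choose to buy.

Fox, Pai and Resnick (2023), henceforth FPR, show that they buy very little. Their main result has two parts. The first is an explicit equilibrium in which a colluding bidder censors all $n$ honest bids whenever his value covers the total tip. This is their Proposition 3 for uniform values and their Proposition 6 for more general honest values. The second part says that the honest bidders then win with vanishing probability. FPR argue this for uniform values. They derive a polynomial of degree $n+1$ for the value at which bidders start to tip, estimate its root for large $n$ (their Proposition 4), and appeal to the law of large numbers.

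In this paper we prove the equilibrium and its collapse by one argument, under the hypotheses of their Proposition 6. These are that there is no reserve, the colluding bidder's value is uniform on $[0,1]$, and an honest bidder of value $v$ expects a surplus of at most $v/n$ against her honest rivals.

The idea is as follows. Let $c$ be the mean tip. A bidder who tips offers half of what remains of her expected surplus after subtracting the others' expected tips, $(n-1)c$. The highest type tips at least the mean, so
$$2c\le \frac1n-(n-1)c,\qquad\text{that is,}\qquad nc\le\frac1{n+1}.$$
But $nc$ is exactly the probability that the honest bids survive. This line replaces the polynomial, the root estimates and the limit theorem. It holds for every $n\ge2$ and every admissible distribution of honest values.

One part of FPR's result cannot be proved, because it is false. Their Proposition 4 implies that, for uniform values, honest bidders win with probability $O(n^{-3/2})$, and their abstract reports decay faster than $1/n$. We show that in their equilibrium the probability has order exactly $1/n$, and we find the constant. The qualitative conclusion stands, and the order of our bound cannot be improved.

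We then treat two companion results. For uniform values we correct the limiting revenue under a positive reserve. For the game with concurrent proposers and no reserve, we replace the optimization over bribes by a single inequality.

## 2. Related Literature

The closest work is FPR itself. We follow the numbering of its arXiv version dated June 27, 2023. The model and the equilibrium strategies are theirs. So are three ideas that we keep: small tips make censorship all or nothing, a uniform adversary makes an honest bidder's payoff quadratic in her tip, and the mean tip solves a scalar equation. We prove each of these where we use it. We add the direct bound on the mean tip and the exact rate. We also supply two checks that their many-bidder proof omits, namely play after off-path tips and deviations that push the total tip above one. We know of no other proof of their result and of no earlier correction of the rate.

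The tipping stage is a close relative of the subscription game, in which contributions to a public good are refunded unless they reach a threshold. Nitzan and Romano (1990) study an uncertain threshold. Barbieri and Malueg (2010) add private values and show that a uniform threshold makes the equilibrium strategies very simple, so this source of tractability predates the blockchain application. In the auction, the threshold comes from a strategic adversary, and the benefit of reaching it depends on the other players' values.

Later work on bribing proposers uses different models. Berger et al. (2025) study fraud proofs and find that having several proposers multiplies the attacker's required budget by nearly their number. Saraf et al. (2026) take tips as given and compute the bribe needed to censor a transaction with a given probability. The inequality in Section 5 is in the spirit of these results and of FPR's observation that certain censorship requires paying every proposer the exclusive tip. Alpos et al. (2026) instead protect sealed bids by protocol design.

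## 3. Modelling the Single-Block Auction

One good is sold by a sealed-bid second-price auction. There is no reserve price except in Section 4.3. The honest bidders $H=\{1,\dots,n\}$, where $n\ge2$, have values drawn from a distribution $F$ with a density and support $[0,1]$. Bidder $0$, who can collude with the proposer, has a value $v_0$ uniform on $[0,1]$. Values are independent and private, and utilities are quasilinear. We write $x^+=\max\{x,0\}$ and $t_S=\sum_{i\in S}t_i$. The timing is:

1. The honest bidders simultaneously submit sealed bids $b_i\ge0$ and public tips $t_i\ge0$.
2. Bidder $0$ sees the tips, submits a bid, and offers the proposer a bribe $z\ge0$ to omit a set $S\subseteq H$.
3. The proposer accepts if and only if $z\ge t_S$. This maximizes the proposer's revenue, with indifference resolved as in FPR. After a rejection, all bids are included.
4. The included bidders pay their tips, and the auction is run on the included bids.

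As in FPR, an *equilibrium* is a perfect Bayesian equilibrium, with unrestricted off-path beliefs, that has two further properties. Honest bidders bid their values and use a common tipping rule. Bidder $0$ bids his value if he believes that this can win, and bids zero otherwise. We break auction ties against bidder $0$.

Let $M$ be the largest of $n-1$ honest values. Against her honest rivals alone, a bidder of value $v$ has expected surplus
$$s(v)=\mathbb E\,(v-M)^+=\int_0^vF^{n-1}(\theta)\,d\theta .$$
FPR's Assumption 1 is the following bound on this surplus. The uniform distribution satisfies it, since then $s(v)=v^n/n$.

**Assumption 1.** $s(v)\le v/n$ for all $v\in[0,1]$.

## 4. Results

For intuition, imagine a lone honest bidder. A tip $t\le1$ protects her bid with probability $t$, so she maximizes $t(v-t)$ and tips $v/2$. Honest rivals change this in two ways. They cut her surplus from $v$ to $s(v)$, and their tips crowd out hers.

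### 4.1 The Equilibrium and Its Collapse

Call the following strategy of bidder $0$ the *buyout rule*. If $t_H\le v_0$, he pays $t_H$ to omit every honest bid and bids $v_0$. Otherwise he offers no bribe and bids zero. The next lemma adapts FPR's Lemma 1 so that it also covers off-path tips.

**Lemma 1.** *If bidder $0$ is certain that $b_i\ge\min\{1,nt_i\}$ for every $i\in H$, then the buyout rule is a best response.*

**Proof.** Take any offer and bid, and let $K\subseteq H$ be the set of bids that survive. Bidder $0$ pays the proposer at least $t_H-t_K$. If $K$ is nonempty, it contains a tip of at least $t_K/n$, and hence a bid of at least $\min\{1,t_K\}$. Since $v_0\le1$, his payoff is in every case at most
$$(v_0-t_K)^+-(t_H-t_K)\le(v_0-t_H)^+ .$$
The buyout rule earns the right-hand side. ∎

Taking $K=H$ also shows that when $t_H>v_0$ he expects a rival bid of at least $v_0$. His zero bid in that case therefore agrees with the definition of equilibrium.

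**Proposition 1.** *Let $n\ge2$, let $v_0$ be uniform on $[0,1]$, and suppose that Assumption 1 holds and there is no reserve. There is a unique $c>0$ for which the tipping rule*
$$\tau(v)=\tfrac12\bigl(s(v)-(n-1)c\bigr)^+ \tag{1}$$
*has mean $c$ under $F$. Moreover:*

*(i) Truthful bids, the tips $\tau$ and the buyout rule form an equilibrium.*

*(ii) In this equilibrium, the probability $\pi_n$ that an honest bidder wins satisfies*
$$\pi_n=\mathbb E\,t_H=nc\le\frac1{n+1}.$$

**Proof.** The mean of (1) is continuous and nonincreasing in $c$, and it is positive at $c=0$. It therefore equals $c$ at exactly one $c>0$. By Assumption 1,
$$0\le\tau(v)\le \frac v{2n}. \tag{2}$$

*Bidder $0$.* After a tip in the range of $\tau$, he updates his belief about its sender by Bayes' rule. After any other tip, he believes that the sender's value and bid are $1$. By (2), Lemma 1 applies after every profile of tips.

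*Honest bidders.* Fix a bidder of value $v$ and condition on the other honest values. Let $M$ be their maximum, let $Y=(v-M)^+\le1$, and let $R$ be the sum of their tips. By (2), $R\le\frac12$. If she tips $t$, her bid survives exactly when $v_0<t+R$. In that event all honest bids survive and bidder $0$ bids zero. Her sealed bid does not affect this event, so bidding $v$ is optimal, and it yields
$$\min\{1,t+R\}\,(Y-t).$$
This is continuous in $t$, with slope $Y-R-2t$ or $-1$. Both slopes are nonpositive for $t\ge\frac12$, so we need only consider $t\le\frac12$. Then $t+R\le1$, and her expected payoff is
$$\mathbb E\bigl[(t+R)(Y-t)\bigr]=\mathbb E[RY]+t\bigl(s(v)-(n-1)c\bigr)-t^2 .$$
Over $t\ge0$ this quadratic is maximized at $\tau(v)$, which is at most $\frac12$. This proves (i).

*The outcome.* An honest bidder wins exactly when $v_0<t_H$. Since $t_H\le1$, and $v_0$ is uniform and independent of $t_H$, we have $\pi_n=\mathbb E\,t_H=nc$. The mean tip is at most the largest tip, so $0<c\le\tau(1)$. By (1), this gives
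$$2c\le s(1)-(n-1)c\le\frac1n-(n-1)c,$$
which is (ii). ∎

In the uniform case, all the honest bidders together thus win no more often than any one of them would in an uncensored auction. For every admissible $F$ the seller's expected revenue is at most $1/(n+1)$, because bidder $0$ pays the seller nothing when he wins.

FPR state their tipping rule in terms of a cutoff. The proof above did not need that form, but we record it to confirm that the two equilibria are the same.

**Corollary 1** (FPR, Propositions 3 and 6). *In Proposition 1, $\tau(v)=0$ for $v\le\underline v$ and $\tau(v)=\frac12\int_{\underline v}^vF^{n-1}$ for $v\ge\underline v$, where $\underline v$ is the unique solution in $[0,1]$ of*
$$\int_0^1F^{n-1}-\int_{\underline v}^1F^n=\frac{n+1}{n-1}\int_0^{\underline v}F^{n-1}. \tag{3}$$
*For uniform $F$, this reads $\tau(v)=(v^n-\underline v^n)^+/(2n)$ and*
$$\frac{(n+1)\underline v^n}{n(n-1)}-\frac{\underline v^{n+1}}{n+1}-\frac1{n(n+1)}=0. \tag{4}$$

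**Proof.** Since $c>0$ and $\tau(1)>0$, there is a $\underline v\in(0,1)$ with $s(\underline v)=(n-1)c$. This gives the formula for $\tau$. By Fubini's theorem, $2\,\mathbb E\tau=2c$ becomes
$$\int_{\underline v}^1F^{n-1}(1-F)=\frac{2}{n-1}\,s(\underline v).$$
The left side decreases in $\underline v$ and the right side strictly increases, so the solution is unique. Adding $s(\underline v)$ to both sides gives (3). Setting $F(\theta)=\theta$ gives (4). ∎

### 4.2 The Exact Rate for Uniform Values

Proposition 4 of FPR asserts that $1/n\le\underline v^n\le1/\sqrt n$ for large $n$. In fact $\underline v^n$ increases with $n$.

**Proposition 2.** *In Proposition 1, let $F$ be uniform and put $x_n=\underline v^n$. Then $x_n$ increases strictly to the unique root $x^*\approx0.222$ of $x(3-\ln x)=1$ in $(0,1)$, and*
$$\pi_n=\frac{x_n}{n-1}\sim\frac{x^*}{n}.$$
*Hence, for all large $n$, the bound $\underline v^n\ge1/n$ holds and the bound $\underline v^n\le1/\sqrt n$ fails.*

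**Proof.** Here $s(v)=v^n/n$, so $x_n=n(n-1)c=(n-1)\pi_n$. Multiplying $c=\mathbb E\tau$ by $2n(n-1)$ gives
$$2x_n=(n-1)\,\mathbb E\,(v^n-x_n)^+=\int_{x_n}^1g_n(y)\,dy, \tag{5}$$
where
$$g_n(y)=(n-1)\,\mathbb P[v^n>y]=\Bigl(1-\frac1n\Bigr)\int_y^1u^{1/n}\,\frac{du}u .$$
For $0<y<1$, the last expression increases strictly with $n$ and tends to $-\ln y$. If $x_{n+1}\le x_n$, then (5) would give $2x_{n+1}>2x_n$, a contradiction. So $x_n$ increases to a limit $x^*\in(0,1]$. By dominated convergence,
$$2x^*=\int_{x^*}^1(-\ln y)\,dy=1-x^*+x^*\ln x^*.$$
This is the stated equation. Its root is unique because $x(3-\ln x)$ increases strictly from $0$ to $3$ on $(0,1]$. ∎

The error in FPR's proof is a missed cancellation. They substitute $\underline v^n=n^{-1/2}$ into (4) and take the first term to dominate, but the second term has the same leading order. With $x=\underline v^n$, the left side of (4), multiplied by $n(n+1)$, equals
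$$x\Bigl(3+\frac4{n-1}+n\bigl(1-x^{1/n}\bigr)\Bigr)-1\;\le\; x\Bigl(3+\frac4{n-1}-\ln x\Bigr)-1 .$$
At $x=n^{-1/2}$ the right side tends to $-1$, whereas their argument needs the left side to be positive. At $n=100$ it is already below $-0.46$.

The same correction applies to efficiency, if this is measured by the probability that the highest-value bidder wins. By (2), $t_H\le\max_{i\in H}v_i$. So bidder $0$ wins whenever his value is the highest, and whenever he loses, the winner has the highest value. For uniform values, the probability of an efficient allocation is therefore $1/(n+1)+\pi_n\sim(1+x^*)/n$.

### 4.3 A Positive Reserve Price

Proposition 5 of FPR states that revenue with reserve $r$ approaches the revenue from posting the price $r$. For $r=0$ this follows from Proposition 1. For $0<r<1$ the limit is different.

**Proposition 3.** *Let all values be uniform on $[0,1]$, let the reserve be $r\in(0,1)$, and let $n\ge1/r$. There is an equilibrium in which all tips are zero and, on path, bidder $0$ censors every honest bid if $v_0\ge r$ and none otherwise. As $n\to\infty$, its expected revenue tends to $r(2-r)$, while the revenue from posting the price $r$ tends to $r$.*

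The proof is in the appendix. FPR's formula for tips under a reserve also gives zero when $n\ge1/r$, so this is the equilibrium they consider. The extra revenue arises because bidder $0$ stays out with probability $r$, and the honest bidders then compete undisturbed.

## 5. Restoring Resistance with Concurrent Proposers

FPR's remedy uses $m\ge2$ proposers who act simultaneously. A bid counts if any of them includes it. Bidder $i$ posts two tips $0\le t_i\le T_i$. A proposer who alone includes her bid receives $T_i$, and if several include it, each receives $t_i$. As in FPR's analysis, bidder $0$ makes one common offer $(S,z)$. Each proposer who accepts omits $S$ and receives $z$, and each who rejects includes everything.

Write $T_S=\sum_{i\in S}T_i$. Under the prior, bidder $0$'s gain from removing the truthful bids in $S$ is
$$C_S(v_0)=\mathbb E\Bigl[\bigl(v_0-\max_{i\in H\setminus S}v_i\bigr)^+-\bigl(v_0-\max_{i\in H}v_i\bigr)^+\Bigr]\in[0,1],$$
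where an empty maximum is zero. The case $n=1$ of the next result is FPR's Proposition 8. They remark that its outcome extends to larger $n$.

**Proposition 4.** *In this game, let $m\ge2$ and $n\ge1$, with no reserve. Let the values be independent, with arbitrary densities whose support is $[0,1]$. The following is an equilibrium:*

- *All bidders bid their values, and each honest bidder tips $(t_i,T_i)=(0,1)$.*
- *Bidder $0$ chooses a set $S$ maximizing $C_S(v_0)-mT_S$ and offers $z=T_S$.*
- *Each proposer independently accepts an offer $(S,z)$ with probability*
$$q=\begin{cases}0,& z<t_S,\\[2pt] \Bigl(\dfrac{z-t_S}{T_S-t_S}\Bigr)^{1/(m-1)},& t_S\le z<T_S,\\[6pt] 1,& z\ge T_S.\end{cases}$$

*On path, nothing is censored, no tips or bribes are paid, and tips reveal nothing about bids.*

**Proof.** A proposer's tips from bids outside $S$ do not depend on the decision to accept. Apart from these, accepting pays $z$ and rejecting pays $q^{m-1}T_S+(1-q^{m-1})t_S$. So the stated $q$ is a best response in each of the three cases.

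In particular, $z\ge q^{m-1}T_S$ whenever $q>0$. Bidder $0$'s expected outlay therefore always satisfies
$$mqz\ge q^m\,mT_S .$$
Let him keep his prior beliefs after all tips. Bidding his value is optimal whichever bids survive. The set $S$ is censored with probability $q^m$, so his net gain from any offer is
$$q^mC_S-mqz\le q^m(C_S-mT_S)\le\max_{S'\subseteq H}\,(C_{S'}-mT_{S'}).$$
The last step holds because $S'=\emptyset$ gives zero. His prescribed offer has $q=1$ and attains the bound.

Any set containing a bidder with $T_i=1$ has $C_S-mT_S\le1-m<0$, so such a bidder is never censored. An honest bidder who deviates thus still faces everyone else's truthful bid. She cannot earn more than her ordinary second-price surplus, which the prescribed strategy gives her at no cost. ∎

Censoring with some probability costs at least that fraction of the price of certain censorship. This makes it unnecessary to study the shape of the adversary's payoff as a function of the bribe.

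## 6. Discussion

In the single-block equilibrium, each honest bidder has at most $1/n$ at stake, and she stops tipping once she expects the others to tip that much. The whole group therefore buys only about as much protection as one member would want. Proposition 2 shows that, for uniform values, this accounts for the order of the collapse.

Our single-block results concern the equilibrium that FPR select, and they rely on a uniform value for the adversary. We have not revisited their two-bidder results for other distributions or their auction over several consecutive blocks. Their asymptotic discussion of the latter uses the $n^{-3/2}$ estimate and should be re-examined. It would also be useful to know whether a bound of order $1/n$ holds in every equilibrium of the single-block game.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 3

If $v_0\ge r+t_H$, let bidder $0$ pay $t_H$ to omit all honest bids and bid his value. Otherwise let him offer no bribe and bid zero. He keeps his prior about a bidder who tips zero, and he believes that a bidder with a positive tip has value and bid $1$.

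If a bid with a positive tip survives, he earns at most zero. If none survives, he earns at most $(v_0-r)^+-t_H$. His strategy earns $(v_0-r-t_H)^+$ and is therefore optimal. When he bids zero, either $v_0<r$ or he expects a rival bid of $1$, so bidding his value could not win.

Now take an honest bidder of value $v$ whose honest rivals tip zero, and put
$$w=\mathbb E\,(v-\max\{r,M\})^+\le s(v)\le\frac1n\le r .$$
With a tip $t$ and any bid, she earns at most $\min\{1,r+t\}(w-t)$. This is negative if $t>w$. If $t\le w$, it is at most
$$(r+t)(w-t)=rw-t(r-w)-t^2\le rw .$$
A truthful bid with no tip earns $rw$, so it is optimal.

With probability $1-r$, bidder $0$ buys at the price $r$. With probability $r$, independently of the honest values, the honest bidders compete uncensored. Their second-highest value tends to $1$ in probability, so expected revenue tends to $(1-r)r+r=r(2-r)$. Posting the price $r$ earns $r(1-r^{n+1})$, which tends to $r$. ∎
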